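\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand*{\R}{{\mathbb R}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\s{\mathbf{s}}
\def\e{\mathbf{e}}

\begin{document}
\begin{frontmatter}

\title{A One-Step Convergence Proof for Mirror Descent in Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanova, Stonyakin, Pasechnyuk, Vorontsova and Gasnikov proved a dimension-free convergence theorem for a switching mirror descent method for network utility maximization. We prove this theorem, with the same constants, by examining a single iteration. The pigeonhole principle gives a step at which the squared distance to the solution falls by at most $\varepsilon^2$. Expanding one square shows that this step is productive and has the required accuracy. The same computation gives the theorem for the variant with an adaptive stopping rule. The argument also applies to logarithmic utilities without a shift of the feasible set.
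\end{abstract}

\end{frontmatter}

\section{Introduction}

The users of a communication network compete for the capacity of its links. In the model of \cite{kelly}, their rates are chosen to maximize total utility subject to one linear constraint per link. A large network has many such constraints, which makes methods that step along one of them at a time attractive.

The switching scheme of \cite{polyak} is of this kind. It makes a \emph{productive} step along a subgradient of the objective when the current point is nearly feasible, and otherwise a \emph{non-productive} step along a subgradient of a violated constraint. Normalized steps and the accuracy measure $v_f$ used below appear in \cite{nesterov2004}, Section~3.2. Adaptive mirror descent versions were developed by \cite{bayandina} and \cite{stonyakin}. \cite{ivanova} applied two such methods to networks. Their main result (Theorem~2 there) concerns a method with steps of constant length, and its companion (Theorem~6 there) concerns a method with an adaptive stopping rule.

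This paper proves both theorems from first principles. The earlier proof of the main one estimates each type of step, adds the estimates, and extracts a good iteration from the sum. We choose the iteration first, without regard to its type, and estimate only that iteration. The tools are classical, and the simplification lies in the order in which they are used. Section~\ref{sec:comp} compares the arguments.

\section{Problem Statement}

Let a network have $m$ links and $n$ users. Its routing matrix $C\in\{0,1\}^{m\times n}$ has rows $\mathbf{c}_j$ and no zero column. Link $j$ has capacity $b_j>0$, and user $i$ has a concave utility $u_i$. With
$$
f(\x)=-\sum_{i=1}^n u_i(x_i),\qquad g_j(\x)=\langle \mathbf{c}_j,\x\rangle-b_j,
$$
the problem is
\begin{equation}\label{eq:problem}
\min\{f(\x):\ \x\in\R^n_+,\ g_j(\x)\le 0,\ j=1,\ldots,m\}.
\end{equation}
In Sections~\ref{sec:first} and~\ref{sec:second}, $f$ and the $g_j$ may be arbitrary convex functions on $\R^n_+$. The symbol $\nabla$ denotes the subgradient supplied to the method, $\|\cdot\|$ is the Euclidean norm, and $[\,\cdot\,]_+$ is the coordinatewise positive part.

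Fix a solution $\x^*$ of \eqref{eq:problem}, a starting point $\x^0\in\R^n_+$ (for instance $\x^0=0$), and constants $\Theta_0$, $M_g$ such that
\begin{equation}\label{eq:const}
\|\x^0-\x^*\|^2\le 2\Theta_0^2,\qquad \|\nabla g_j(\x)\|\le M_g
\end{equation}
for all $j$ and $\x$. For a network one can take the Lipschitz constant $M_g=\max_j\|\mathbf{c}_j\|\le\sqrt n$.\footnote{Conditions \eqref{eq:const} correct two slips in \cite{ivanova}. The square is missing from their algorithm headers, although their proof uses it. Also, the value $M_g=m$ given there need not bound the row norms. For $m=1$, $n=4$, $u_i(t)=t$, $b_1=2\varepsilon$ and $\x^0=0$, the iterate $\x^2$ of Algorithm~\ref{alg:first} is productive and has $g_1(\x^2)=2\varepsilon>m\varepsilon$.} Put
$$
v_f(\x,\x^*)=\left\langle\frac{\nabla f(\x)}{\|\nabla f(\x)\|},\,\x-\x^*\right\rangle,
$$
with $v_f(\x,\x^*)=0$ when $\nabla f(\x)=0$.

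\section{Mirror Descent for Many Constraints}

Let $\varepsilon>0$. In both methods, step $k$ is productive if
\begin{equation}\label{eq:test}
g_j(\x^k)\le\varepsilon\|\nabla g_j(\x^k)\|\quad\text{for all } j.
\end{equation}
We write $I$ for the set of productive steps among $0,\ldots,N-1$, and $D_k=\|\x^k-\x^*\|^2$.

A constraint that violates \eqref{eq:test} has a non-zero subgradient, since otherwise $0<g_j(\x^k)\le g_j(\x^*)\le0$. If $\nabla f(\x^k)=0$ at a productive step, we stop and return $\x^k$. This point already satisfies $v_f(\x^k,\x^*)=0$, $f(\x^k)\le f(\x^*)$ and \eqref{eq:test}, so we leave this case aside.

\subsection{First algorithm}\label{sec:first}

\begin{algorithm}
\caption{Steps of constant length}
\label{alg:first}
\begin{algorithmic}[1]
\Require $\varepsilon$, $\Theta_0$, $\x^0$
\State $N\gets0$
\Repeat
\If{$\x^N$ satisfies \eqref{eq:test}}
\State $\p^N\gets\nabla f(\x^N)/\|\nabla f(\x^N)\|$
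\Else
\State choose any $j$ that violates \eqref{eq:test}
\State $\p^N\gets\nabla g_j(\x^N)/\|\nabla g_j(\x^N)\|$
\EndIf
\State $\x^{N+1}\gets[\x^N-\varepsilon\p^N]_+$, \ $N\gets N+1$
\Until{$N\varepsilon^2\ge2\Theta_0^2$}
\Ensure a point $\bar\x$ minimizing $f$ over $\{\x^k:k\in I\}$
\end{algorithmic}
\end{algorithm}

The following is the main theorem of \cite{ivanova}.

\begin{thm}\label{th:main}
When Algorithm~\ref{alg:first} stops, $I\ne\emptyset$ and
$$
\min_{k\in I}v_f(\x^k,\x^*)\le\varepsilon,\qquad
\max_{k\in I}g_j(\x^k)\le\varepsilon M_g\ \text{ for all } j.
$$
\end{thm}

\begin{pf}
Since $D_0\le N\varepsilon^2$ and $D_N\ge0$, some step $k<N$ has $D_k-D_{k+1}\le\varepsilon^2$. Taking positive parts moves no coordinate away from $\x^*\ge0$, so at this step
\begin{align*}
D_k-\varepsilon^2\le D_{k+1}&\le\|\x^k-\varepsilon\p^k-\x^*\|^2\\
&=D_k-2\varepsilon\langle\p^k,\x^k-\x^*\rangle+\varepsilon^2.
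\end{align*}
Hence
\begin{equation}\label{eq:key}
\langle\p^k,\x^k-\x^*\rangle\le\varepsilon.
\end{equation}
The direction $\p^k$ cannot come from a violated constraint $g_j$, for then convexity and $g_j(\x^*)\le0$ would give
$$
\langle\p^k,\x^k-\x^*\rangle\ge\frac{g_j(\x^k)-g_j(\x^*)}{\|\nabla g_j(\x^k)\|}>\varepsilon.
$$
So $k\in I$, and \eqref{eq:key} says that $v_f(\x^k,\x^*)\le\varepsilon$. The bound on the constraints is the test \eqref{eq:test} combined with \eqref{eq:const}.
\end{pf}

To pass to function values, it is enough to bound the subgradients of $f$ on one ball.

\begin{cor}
Suppose that $\|\nabla f(\x)\|\le M_f$ for all $\x\in\R^n_+$ with $\|\x-\x^*\|^2\le D_0$. Then $f(\bar\x)-f(\x^*)\le M_f\varepsilon$.
\end{cor}

\begin{pf}
In the proof above, take the first $k$ with $D_k-D_{k+1}\le\varepsilon^2$. Then $D_k\le D_0$, and by convexity
$$
f(\x^k)-f(\x^*)\le\|\nabla f(\x^k)\|\,v_f(\x^k,\x^*)\le M_f\varepsilon.
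$$
Since $k\in I$, we have $f(\bar\x)\le f(\x^k)$.
\end{pf}

\subsection{Second algorithm}\label{sec:second}

Algorithm~2 of \cite{ivanova} keeps the test \eqref{eq:test} and the non-productive steps. Its productive steps are
$$
\x^{k+1}=[\x^k-h_k\nabla f(\x^k)]_+,\qquad h_k=\frac{\varepsilon}{\|\nabla f(\x^k)\|^2}.
$$
It stops at the first $N\ge1$ for which
\begin{equation}\label{eq:stop}
\sum_{k\in I}\frac1{\|\nabla f(\x^k)\|^2}+N-|I|\ge\frac{2\Theta_0^2}{\varepsilon^2},
\end{equation}
and returns $\hat\x=\sum_{k\in I}w_k\x^k$, where $w_k=h_k/\sum_{l\in I}h_l$. Let $g=\max_jg_j$, and let $\nabla g(\x)=\nabla g_j(\x)$ for an index $j$ that attains the maximum.

\begin{thm}\label{th:second}
When Algorithm~2 stops, $I\ne\emptyset$ and
$$
f(\hat\x)-f(\x^*)\le\varepsilon,\quad
g(\hat\x)\le\varepsilon\sum_{k\in I}w_k\|\nabla g(\x^k)\|\le\varepsilon M_g.
$$
\end{thm}

\begin{pf}
Write each step as $\x^{k+1}=[\x^k-\s^k]_+$, where $\s^k=h_k\nabla f(\x^k)$ or $\s^k=\varepsilon\p^k$. Rule \eqref{eq:stop} says that $\sum_{k<N}\|\s^k\|^2\ge2\Theta_0^2$. Therefore the numbers
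$$
\Delta_k=D_k-D_{k+1}-\|\s^k\|^2
$$
have a non-positive sum. The proof of Theorem~\ref{th:main} shows that a non-productive step cannot have $D_k-D_{k+1}\le\varepsilon^2$, so $\Delta_k>0$ for $k\notin I$. Thus $I\ne\emptyset$ and $\sum_{k\in I}\Delta_k\le0$.

For $k\in I$ we have $\|\s^k\|^2=\varepsilon h_k$. Expanding $D_{k+1}\le\|\x^k-\s^k-\x^*\|^2$ and using convexity gives
$$
\tfrac12\Delta_k\ge\langle\s^k,\x^k-\x^*\rangle-\|\s^k\|^2
\ge h_k\bigl(f(\x^k)-f(\x^*)-\varepsilon\bigr).
$$
Hence $\sum_{k\in I}w_kf(\x^k)\le f(\x^*)+\varepsilon$. Also, $g(\x^k)\le\varepsilon\|\nabla g(\x^k)\|\le\varepsilon M_g$ for $k\in I$ by \eqref{eq:test}. Jensen's inequality for $f$ and $g$ gives both claims.
\end{pf}

If $\|\nabla f\|\le M_f$ on $\R^n_+$, each step adds at least $1/\max\{1,M_f^2\}$ to the left side of \eqref{eq:stop}. The rule is then satisfied once $N\ge2\Theta_0^2\max\{1,M_f^2\}/\varepsilon^2$.

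\subsection{Logarithmic utility functions}

Return to the network problem and let $u_i(t)=\log t$, so that $f=+\infty$ on the boundary of the orthant. \cite{ivanova} treat this case by imposing $x_i\ge n\varepsilon$ and making $O(\varepsilon^{-4})$ steps.

The derivation of \eqref{eq:key} and of $k\in I$ uses no property of $f$, so it allows any unit direction at a productive step. We may therefore keep the feasible set unchanged and add one rule to Algorithm~\ref{alg:first}. At a productive point with some $x^k_i=0$, take $\p^k=-\e_i$, where $\e_i$ is the $i$-th basis vector.

\begin{cor}
Let $\beta=\min_jb_j$ and $\varepsilon\le\beta/(2n)$. With this rule, the output of Algorithm~\ref{alg:first} satisfies
$$
f(\bar\x)-f(\x^*)\le\frac{2n^{3/2}}{\beta}\,\varepsilon,\qquad g(\bar\x)\le\varepsilon M_g.
$$
\end{cor}

\begin{pf}
Each point $\beta\e_i$ satisfies the constraints, so the optimality of $\x^*$ gives
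$$
0\le\langle\nabla f(\x^*),\beta\e_i-\x^*\rangle=n-\beta/x_i^*.
$$
Thus $x_i^*\ge\beta/n\ge2\varepsilon$ for all $i$.

Take a productive step $k$ that satisfies \eqref{eq:key}. It does not use the added rule, since the left side of \eqref{eq:key} would then be $x_i^*>\varepsilon$. So $\p^k$ is the normalized gradient of $f$ at $\x^k$. Following the idea of \cite{nesterov2004}, Lemma~3.2.1, put $\z=\x^*+\varepsilon\p^k$. By \eqref{eq:key}, $\langle\nabla f(\x^k),\z-\x^k\rangle\ge0$, and therefore $f(\bar\x)\le f(\x^k)\le f(\z)$.

The segment from $\x^*$ to $\z$ has length $\varepsilon$. All coordinates on it are at least $\beta/(2n)$, so $\|\nabla f\|\le2n^{3/2}/\beta$ there. This proves the first bound, and the second follows from \eqref{eq:test}.
\end{pf}

For a fixed network, accuracy $\delta$ thus costs $O(\delta^{-2})$ steps. The constant in this estimate depends on $n$ and $\beta$.

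\section{Comparison with Earlier Proofs}\label{sec:comp}

The closest proofs are those of \cite{ivanova}, Theorem~2, and \cite{stonyakin}, Theorem~3.2. Each has five parts:
\begin{enumerate}
\item a distance estimate for productive steps;
\item a distance estimate for non-productive steps;
\item a summation that counts the two types separately;
\item a passage from the sum over $I$ to its least term;
\item a separate proof that $I\ne\emptyset$.
\end{enumerate}
For related switching methods, \cite{bayandina}, Theorem~5, and \cite{nesterov2024}, Theorem~3, avoid the fifth part by keeping an inequality strict, but they retain the other four. The proof of Theorem~\ref{th:main} makes one pigeonhole choice and one distance estimate. It forms no sum over $I$ and never counts the steps of either type. The set $I$ is non-empty because the chosen step lies in it.

Measuring progress by the distance to a solution is an old idea. It underlies the relaxation method of \cite{agmon} and \cite{motzkin}, and a similar count gives the perceptron bound of \cite{novikoff}. Proofs by contradiction for switching methods, such as the one in \cite{boyd}, suppose that every productive point is poor and add up the resulting decreases. Our pigeonhole choice is the direct form of that count. It is made on the numbers $D_k$ alone, before any subgradient inequality is used.

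\section{Conclusion}

The convergence theorem for Algorithm~\ref{alg:first} comes down to one observation: a step that lowers the squared distance to the solution by at most $\varepsilon^2$ is productive and starts at a point with $v_f\le\varepsilon$. The stopping rule forces such a step to occur. Algorithm~2 returns an average, so its proof still needs a sum over the productive steps, but it uses the same distance estimate.

\end{document}
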